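# Conditions on the loss for the equivalence of stability and uniform convergence

Claude

*Autonomous unpublished manuscript*

**For 'good' loss functions, empirical risk minimization (ERM) is stable under deletion of one example exactly when it is consistent, and exactly when a uniform law of large numbers holds<sup>1,2</sup>. Which losses are good has remained an open question<sup>3</sup>. Here we give a condition on a bounded loss, with arbitrary sets of predictions and labels, that guarantees the equivalence for every hypothesis space. The condition is also necessary, provided that constant predictors obey the uniform law and that ERM is allowed a vanishing tolerance. For predictions in a compact subset of a euclidean space we characterize the good losses among all bounded ones, for exact ERM and without this proviso. Finally, for every bounded loss, the worst instability of ERM over finite sets of hypotheses equals the one-sided uniform deviation up to a term of order $\sqrt{(\ln n)/n}$, where $n$ is the sample size. This order is optimal.**

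A learning problem is specified by a hypothesis space and a loss. In applications the loss varies as much as the hypotheses do. A speech recognizer selects from an unbounded set of transcriptions, a retrieval system returns a vector in a feature space, and a diagnostic system pays different prices for different mistakes. The set of possible predictions need not be compact, and the loss need not be continuous.

The classical theory<sup>4–7</sup> ties learning to the uniform Glivenko–Cantelli (uGC) property (see Box 1 for definitions). Poggio, Rifkin, Mukherjee and Niyogi<sup>1,2</sup> connected it with stability. Their Theorem A states that, for good losses, three properties are equivalent: cross-validation leave-one-out (CV$_{\rm loo}$) stability of ERM, generalization and consistency of ERM, and the uGC property. Villa, Rosasco and Poggio<sup>3</sup> asked how far this extends beyond the misclassification, square and absolute losses.

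Positive answers are known for particular families. These include losses on finite label sets<sup>8,9</sup>, several losses for vector outputs<sup>10</sup>, and $\{0,1\}$-valued losses with finitely many distinguishable predictions, none dominating another<sup>11</sup>. Values of zero-sum games describe what can be learned under finite cost matrices<sup>12</sup>, and the optimal scales for the absolute loss were determined recently<sup>13</sup>. On the other hand, learning without uniform convergence occurs when one hypothesis dominates the rest<sup>14</sup>, in stochastic convex optimization<sup>15</sup>, and in classification with infinitely many labels<sup>16</sup>. Stability still characterizes learnability in such problems<sup>15</sup>, but that result does not say when uniform convergence is needed.

We therefore ask: what property must the loss have for Theorem A to hold on every hypothesis space?

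---

### Box 1. Formal definitions

**Data and loss.** The input set $X$ is infinite. The label set $Y$ and the prediction set $A$ are arbitrary nonempty sets. The loss is a map $\ell:A\times Y\to[0,1]$; other bounded losses are rescaled. A hypothesis space is a nonempty set $\mathcal H\subseteq A^X$. For $z=(x,y)$ put $V(f,z)=\ell(f(x),y)$. The *loss class* is $\ell\circ\mathcal H=\{V(f,\cdot):f\in\mathcal H\}$. For a label distribution $p$, write $\ell(a,p)=\mathbb E_{y\sim p}\ell(a,y)$ and $\ell_*(p)=\inf_{a\in A}\ell(a,p)$.

The training set $S$ consists of $n$ independent draws from a distribution $\mu$ on $X\times Y$, and $S^i$ omits the $i$th. The expected and empirical errors are $I[f]$ and $I_S[f]$.

**Distributions.** To keep measurability out of the statements, all distributions have finite support. Under the customary measurability conditions nothing is lost. A distribution-free bound on the mean of a bounded function of finitely many examples extends to every distribution: apply it to the empirical measure of $N$ draws and let $N\to\infty$. Instability, the mean squared generalization gap and the two-sample uniform deviation are all such means.

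**Algorithms.** Unless stated otherwise, an algorithm $S\mapsto f_S$ is deterministic and symmetric. It is an *asymptotic ERM* with tolerance $\varepsilon_n\to0$ if $f_S\in\mathcal H$ and $I_S[f_S]\le\inf_{\mathcal H}I_S+\varepsilon_n$ for every $S$. It is an *exact ERM* if $\varepsilon_n=0$.

**Generalization and consistency.** An algorithm generalizes if $\sup_\mu\mathbb E|I[f_S]-I_S[f_S]|\to0$. It is consistent if $\limsup_n\sup_\mu(\mathbb EI[f_S]-\inf_{\mathcal H}I)\le0$.

**Stability.** An algorithm is CV$_{\rm loo}$ stable if
$$\beta_n=\sup_\mu\mathbb E\,|V(f_{S^i},z_i)-V(f_S,z_i)|\to0 .$$
It is CVEEE$_{\rm loo}$ stable if, in addition, $\mathbb E|I[f_S]-I[f_{S^i}]|$ and $\mathbb E|I_S[f_S]-I_{S^i}[f_{S^i}]|$ tend to zero uniformly in $\mu$. For outputs in $\mathcal H$, these definitions agree with those in probability<sup>2,3</sup>, because the loss is bounded.

---

### Box 2. Classical results on uniform convergence

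A class $\mathcal F$ of $[0,1]$-valued functions is uGC if $\sup_\mu\mathbb E\sup_{u\in\mathcal F}|\mathbb E_\mu u-n^{-1}\sum_iu(z_i)|\to0$.

Points $z_1,\dots,z_d$ are *$\gamma$-shattered* if there are levels $r_i$ with the following property. For each $\sigma\in\{0,1\}^d$, some $u\in\mathcal F$ has $u(z_i)\le r_i$ when $\sigma_i=0$ and $u(z_i)\ge r_i+\gamma$ when $\sigma_i=1$. The supremum of such $d$ is $\mathrm{fat}_\gamma(\mathcal F)$.

**Theorem**<sup>5,6</sup>**.** The following are equivalent:

- $\mathcal F$ is uGC.
- $\mathrm{fat}_\gamma(\mathcal F)<\infty$ for every $\gamma>0$.
- For each $\epsilon>0$, the largest $\epsilon$-packing number of $\mathcal F$ in the maximum norm on $n$ points is $e^{o(n)}$ (the *entropy criterion*).
- $R_n(\mathcal F)=\sup_{z_1,\dots,z_n}\mathbb E\sup_{u\in\mathcal F}n^{-1}\sum_is_iu(z_i)\to0$, where the $s_i$ are independent uniform signs.

**Theorem**<sup>17</sup>**.** If $\mathcal F$ is uGC, then for each $\epsilon>0$ its $\epsilon$-covering number in $L_1(p)$ is bounded independently of $p$.

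---

Call two nonempty sets $B,C\subseteq A$ **$\delta$-incompatible**, for $\delta>0$, if there are label distributions $p,q$ and a number $t\in[0,1]$ such that
$$t\,[\ell(a,p)-\ell(b,p)]+(1-t)\,[\ell(a,q)-\ell(c,q)]\ge\delta\quad\text{for all }a\in A,\ b\in B,\ c\in C.\tag{1}$$
Imagine that a coin decides whether the labels follow $p$ or $q$. A predictor who sees the coin, and answers from $B$ or from $C$ accordingly, gains at least $\delta$ over anyone who does not see it. Incompatible sets are disjoint, as the choice $a=b=c$ shows.

We call the loss **decisive** if for every $\gamma>0$ there is $\delta=\delta(\gamma)\in(0,1]$ with the following property. Suppose a label $y$ and a list of pairs $(b_1,c_1),\dots,(b_N,c_N)$, with repetitions allowed, satisfy
$$\ell(c_j,y)-\ell(b_j,y)\ge\gamma\quad\text{for all }j.\tag{2}$$
Then at least $\delta N$ of the pairs lie in a single product $B\times C$ of $\delta$-incompatible sets.

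This definition mentions no inputs, hypotheses or algorithms. Our main result is proved in Boxes 3–5.

**Theorem C.** Let $\ell$ be any loss with values in $[0,1]$.

(i) If $\ell$ is decisive, the following are equivalent for every $\mathcal H$:

1. Some asymptotic ERM is CV$_{\rm loo}$ stable.
2. Some asymptotic ERM generalizes and is consistent.
3. The loss class $\ell\circ\mathcal H$ is uGC.
4. Some algorithm is consistent, where randomization, asymmetry and outputs outside $\mathcal H$ are allowed.
5. Every asymptotic ERM with tolerance $o(1/n)$, and in particular every exact ERM, is CVEEE$_{\rm loo}$ stable, generalizes and is consistent.

Moreover, let $\delta=\delta(\gamma)$. If an asymptotic ERM has $\beta_n+\varepsilon_n\le\delta/2$ at a single $n\ge2$, then, for an absolute constant $K$,
$$\mathrm{fat}_\gamma(\ell\circ\mathcal H)\le K\,n\,\delta^{-2}\ln^2(2/\delta).\tag{3}$$

(ii) Suppose that $\ell$ is not decisive and that the loss class of the constant functions is uGC. Then there is a hypothesis space whose loss class is not uGC, but on which some asymptotic ERM is CVEEE$_{\rm loo}$ stable, generalizes and is consistent.

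Under the assumption on constants there are thus only two possibilities. Either the equivalence fails, or it holds with a bound that is linear in the sample size and independent of $\mathcal H$. The assumption cannot be removed from part (ii) (see Box 5).

The theorem separates problems that look alike. Take $\ell(a,y)=\|a-y\|^2/4$ in an infinite-dimensional real Hilbert space.

If $A=Y$ is the unit *sphere*, the loss is decisive. Given a list satisfying (2), retain at least a fraction $\gamma/3$ of it on which $\ell(b_j,y)$ varies by at most $\gamma/2$. Since $\ell(a,y)+\ell(a,-y)=1$, inequality (1) holds with $\delta=\gamma/4$, $t=1/2$, and point masses at $y$ and $-y$.

If $A=Y$ is the unit *ball*, the loss is not decisive. For orthonormal vectors $e_j$, the pairs $(0,e_j)$ satisfy (2) with $y=0$ and $\gamma=1/4$. Putting $a=b=0$ in (1) forces the mean of $q$ to have inner product greater than $1/2$ with $e_j$. This is possible for at most three indices. The constants have a uGC loss class, because sample means converge in norm at rate $n^{-1/2}$. The equivalence therefore fails for the square loss on the ball, even though any two distinct predictions are $\|b-c\|^2/16$-incompatible.

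For compact sets of predictions in a euclidean space, single pairs do suffice. We can then treat Theorem A in its original form, with exact ERM and with the uGC property imposed on the coordinates of $\mathcal H$ itself (see Box 6).

**Theorem D.** Let $A\subset\mathbb R^k$ be compact and let $\ell$ be any loss with values in $[0,1]$. The following are equivalent:

(a) For every $\mathcal H$ and every exact ERM $L$ on it, the statements '$L$ is CV$_{\rm loo}$ stable', '$L$ generalizes and is consistent' and '$\mathcal H$ is uGC' are equivalent.

(b) The loss is equicontinuous, meaning that $\sup_y|\ell(a,y)-\ell(a',y)|\to0$ uniformly as $|a-a'|\to0$; and for all $b\ne c$, the sets $\{b\}$ and $\{c\}$ are $\delta$-incompatible for some $\delta>0$.

If $A$ is convex and $\ell$ is equicontinuous and convex in $a$, then (b) holds if and only if there are no $a\ne b$ with $\ell(a,y)\le\ell(b,y)$ for all $y$.

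For example, every continuous loss on a compact set $A=Y$ that vanishes exactly on the diagonal is good: use point masses at $b$ and $c$ in (1). With labels $\pm1$ and predictions in $[-M,M]$, the logistic loss is good for every $M$. The hinge and square losses are good exactly when $M\le1$.

What remains of Theorem A for the other losses? The equivalence returns, with matching rates, if stability is required uniformly over finite sets of hypotheses. For each finite nonempty $\mathcal G\subseteq\mathcal H$, fix any exact ERM on $\mathcal G$. Let $\beta_n^*$ be the supremum of their instabilities, and let
$$U_n=\sup_\mu\mathbb E\sup_{f\in\mathcal H}(I[f]-I_S[f]).$$

**Theorem E.** For every loss with values in $[0,1]$, every $\mathcal H$ and every $n\ge2$,
$$U_n-\sqrt{\frac{\ln n}{2n}}-\frac1n\ \le\ \beta_n^*\ \le\ U_n+\frac1n .$$
In particular, $\beta_n^*\to0$ if and only if $\ell\circ\mathcal H$ is uGC. The order of the remainder is optimal. There are absolute constants $K_1,K_2>0$ such that, for every large $n$, some problem has $U_n\ge K_1\sqrt{(\ln n)/n}$ and $\beta_n^*\le K_2\sqrt{(\ln\ln n)/n}$.

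The proof (Box 7) groups hypotheses by their expected error. This idea comes from the strict consistency theorem of Vapnik and Chervonenkis<sup>4,14</sup>, and the qualitative part of Theorem E is a close relative of that theorem. The contribution here is the finite-sample comparison with stability and its sharpness.

These results identify when stability can certify more than uniform convergence does. For a decisive loss, every hypothesis space that can be learned at all is covered by the classical theory. For a loss that is not decisive, and whose constants obey the uniform law, stability reaches hypothesis spaces that the classical theory excludes. Two cases are not settled here. We do not give a necessary condition for exact ERM outside the setting of Theorem D. Nor do we characterize the good losses on general prediction sets when even the constants violate the uniform law.

---

### Box 3. Stability of penalized minimizers

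The following lemma adapts the 'almost positivity' argument of ref. 2 to allow a penalty. Put $\Gamma_n=\sup_\mu\mathbb E(I[f_S]-I_S[f_S])$.

**Lemma.** Every asymptotic ERM satisfies
$$\mathbb EI[f_{S^i}]-\inf_{\mathcal H}I\le\beta_n+\varepsilon_n.\tag{4}$$
Suppose also that $f_S$ minimizes $nI_S[f]+\lambda_n\chi(f)$ to within $\eta_n$, where $\chi:\mathcal H\to\{0,1\}$ is fixed. Put $\kappa_n=\eta_n+\eta_{n-1}+|\lambda_n-\lambda_{n-1}|$. Then
$$\beta_n\le\Gamma_{n-1}+\varepsilon_{n-1}+2\kappa_n.\tag{5}$$
If the algorithm generalizes and $\kappa_n\to0$, it is CVEEE$_{\rm loo}$ stable and consistent.

**Proof.** Let $\Delta=V(f_{S^i},z_i)-V(f_S,z_i)$, so that
$$\mathbb E\Delta=\mathbb EI[f_{S^i}]-\mathbb EI_S[f_S].\tag{6}$$
Since $\mathbb EI_S[f_S]\le\inf_{\mathcal H}I+\varepsilon_n$, this gives (4).

Next, $I_{S^i}[f_{S^i}]\le I_{S^i}[f_S]+\varepsilon_{n-1}$, and symmetry gives $\mathbb EI_{S^i}[f_S]=\mathbb EI_S[f_S]$. Hence $\mathbb E\Delta\le\Gamma_{n-1}+\varepsilon_{n-1}$. Adding the inequalities
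$$nI_S[f_S]+\lambda_n\chi(f_S)\le nI_S[f_{S^i}]+\lambda_n\chi(f_{S^i})+\eta_n,$$
$$(n-1)I_{S^i}[f_{S^i}]+\lambda_{n-1}\chi(f_{S^i})\le(n-1)I_{S^i}[f_S]+\lambda_{n-1}\chi(f_S)+\eta_{n-1}$$
yields $\Delta\ge-\kappa_n$. Thus $|\Delta|\le\Delta+2\kappa_n$, which proves (5).

For the last claim, (5) gives CV$_{\rm loo}$ stability and (4) gives consistency. Because $|I_S[f]-I_{S^i}[f]|\le1/n$ for all $f$,
$$|I_S[f_S]-I_{S^i}[f_{S^i}]|\le\varepsilon_n+\varepsilon_{n-1}+1/n.$$
Generalization then gives stability of the expected error. □

In Theorem C(i), the lemma with $\lambda_n=0$ and $\eta_n=n\varepsilon_n$ shows that 3 implies 5. Statement 5 implies 1 and 2, because an asymptotic ERM with tolerance $n^{-2}$ always exists. Statement 2 implies 4 trivially, and 1 implies 4 by inequality (4). It remains to prove that 4 implies 3, and to prove bound (3).

---

### Box 4. Decisive losses force uniform convergence

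Fix $\gamma>0$ and $\delta=\delta(\gamma)$. Suppose some algorithm using $n\ge1$ examples has $\mathbb EI[f_S]-\inf_{\mathcal H}I\le\delta/2$ for every $\mu$. We prove (3) under this hypothesis. By Box 2 and inequality (4), that completes Theorem C(i).

Let $(x_1,y_1),\dots,(x_d,y_d)$ be $\gamma$-shattered by the losses of hypotheses $h_\sigma$, $\sigma\in\{0,1\}^d$. The inputs $x_i$ need not be distinct.

**Random incompatible sets.** Let $P_i$ be the finite set of pairs $(h_\sigma(x_i),h_\tau(x_i))$ with $\sigma_i=0$ and $\tau_i=1$. These pairs satisfy (2) at $y_i$. Every rational probability vector on $P_i$ therefore gives mass at least $\delta$ to some product of $\delta$-incompatible sets.

We may take both sets inside the finite set $\{h_\sigma(x_i)\}_\sigma$. Only finitely many products then occur, so the same holds for every probability vector. By the minimax theorem there is a random $\delta$-incompatible pair $(B_i,C_i)$ whose product contains each given element of $P_i$ with probability at least $\delta$. Draw these pairs independently for $i=1,\dots,d$.

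**A large separated family.** Two hypotheses *clash* at $i$ if at $x_i$ one takes a value in $B_i$ and the other takes a value in $C_i$. Draw $N=\lfloor e^{\delta d/64}\rfloor$ further independent, uniform strings in $\{0,1\}^d$.

By Hoeffding's inequality, two given strings differ in fewer than $d/4$ places with probability at most $e^{-d/8}$. Given the strings, clashes at different coordinates are independent. Each place where the strings differ is a clash with probability at least $\delta$. If there are at least $d/4$ such places, Chernoff's bound shows that fewer than $\delta d/8$ clashes occur with probability at most $e^{-\delta d/32}$.

Since $2\binom N2e^{-\delta d/32}<1$, we can fix the pairs $(B_i,C_i)$ and a set $F$ of $N$ hypotheses, any two of which clash in at least $\delta d/8$ places.

**Counting.** We use the counting argument of Pajor<sup>18</sup>, in the manner of refs 6 and 17. A nonempty $F'\subseteq F$ *splits* $J\subseteq\{1,\dots,d\}$ if every choice of $B_i$ or $C_i$, for $i\in J$, is realized by some member of $F'$. Let $s(F')$ be the number of split sets, including the empty set. We claim that
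$$s(F')\ge|F'|^\alpha,\qquad\alpha=\frac{\ln4}{\ln(32/\delta)}\le1.$$

This is clear when $m=|F'|=1$. For $m\ge2$, averaging over coordinates gives an $i$ at which at least $(\delta/8)\binom m2\ge\delta m^2/32$ pairs clash. Let $F_B$ and $F_C$ consist of the members of $F'$ whose values at $x_i$ lie in $B_i$ and $C_i$, respectively. They are nonempty and disjoint, and $|F_B||F_C|\ge\delta m^2/32$.

Neither family splits a set containing $i$. If both split $J$, then $F'$ splits both $J$ and $J\cup\{i\}$. By induction,
$$s(F')\ge s(F_B)+s(F_C)\ge2(\delta m^2/32)^{\alpha/2}=m^\alpha .$$

**Split sets are small.** This step is a no-free-lunch argument. Let $F$ split a nonempty set $J$, and let $(t_i,p_i,q_i)$ witness (1) for $(B_i,C_i)$. Independently for each $i\in J$, select $p_i$ with probability $t_i$ and $q_i$ otherwise. Let $\mu$ choose $i$ uniformly from $J$ and output $x_i$ with a label from the selected distribution. Let $v$ be the average over $i\in J$ of $v_i=\ell_*(t_ip_i+(1-t_i)q_i)$.

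Some member of $F$ lies in $B_i$ wherever $p_i$ was selected, and in $C_i$ at the other indices of $J$. By (1), the mean of $\inf_{\mathcal H}I$ over the selections is at most $v-\delta$.

An index $i$ is absent from the sample with probability at least $1-n/|J|$. On that event the output is independent of the selection at $i$, so its mean loss there is at least $v_i$. The mean of $I[f_S]$ is therefore at least $v-n/|J|$. Hence $\delta-n/|J|\le\delta/2$, that is, $|J|\le D:=2n/\delta$.

**Conclusion.** If $d\le D$, we are done. Otherwise put $u=d/D$. The last two steps give
$$\alpha(\delta d/64-\ln2)\le\ln s(F)\le\ln\sum_{j\le D}\binom dj\le D\ln(eu).$$
Thus $u\le Q\ln(eu)$, where $Q=128/(\alpha\delta)$. Since $\ln(eu)\le u/(2Q)+\ln(2Q)$, we obtain $d\le2DQ\ln(2Q)$. This proves (3). □

---

### Box 5. Stability without uniform convergence

We prove Theorem C(ii). As in the multiclass example of ref. 16, each hypothesis will have its own pair of predictions. The main task is to choose the pairs so that few of them are useful under any one label distribution.

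Write $u_{b,c}(y)=\min\{\ell(b,y),\ell(c,y)\}$ and $\mathcal M=\{u_{b,c}:b,c\in A\}$. This class contains the losses of the constants, and it is uGC by the entropy criterion. Define the *gain* of a pair by
$$g_p(b,c)=\ell_*(p)-\mathbb E_p\,u_{b,c}.$$

As $\ell$ is not decisive, there is $\gamma>0$ with the following property. For every $\eta\in(0,1]$, some list satisfies (2) at some label, while every product of $\eta$-incompatible sets contains less than a fraction $\eta$ of the list. Let $\nu_\eta$ be the uniform distribution on this list.

**Large gains are rare.** Fix $\epsilon>0$ and $p$. By Box 2, we can partition $A$ into at most $m(\epsilon)$ cells, in each of which the loss functions have $L_1(p)$-diameter at most $\epsilon/4$. The number $m(\epsilon)$ does not depend on $p$.

Suppose a product of cells $B\times C$ contains a pair $(b_0,c_0)$ of gain at least $\epsilon$. Let $E=\{y:\ell(b_0,y)\le\ell(c_0,y)\}$. For all $b\in B$ and $c\in C$,
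$$\mathbb E_p[\ell(b,y)\mathbf 1_E+\ell(c,y)\mathbf 1_{E^c}]\le\mathbb E_pu_{b_0,c_0}+\epsilon/2\le\ell_*(p)-\epsilon/2 .$$
So $B$ and $C$ are $\epsilon/2$-incompatible: take $t=p(E)$ and the conditional distributions of $p$ on $E$ and $E^c$, chosen arbitrarily on a null event. Consequently,
$$\nu_\eta\{g_p\ge\epsilon\}\le m(\epsilon)^2\eta\qquad\text{for all }p\text{ and all }\eta\le\epsilon/2.\tag{7}$$

**Long lists with few useful pairs.** We claim that there are numbers $k_1,k_2,\dots$ with the following property. For every $N$, there are pairs $\pi_1,\dots,\pi_N$ satisfying (2) at a common label such that
$$\#\{i:g_p(\pi_i)\ge1/j\}\le k_j\qquad\text{for every }p\text{ and every integer }j\ge1.\tag{8}$$
The point is that $k_j$ does not depend on $N$. The statement is akin to Matoušek's Helly-type theorems for set systems of finite VC dimension<sup>19</sup>.

Choose $r_j\ge1$ with $R_{r_j}(\mathcal M)<1/(4j)$, and put $k_j=\max\{j,2^{r_j}\}$. Then (8) is trivial for $j>N$.

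Draw the $\pi_i$ independently from $\nu_\eta$. For $j\le N$, call a nonempty $J\subseteq\{1,\dots,N\}$ *$j$-active* if some $p$ has $g_p(\pi_i)\ge1/j$ for all $i\in J$. Select such a distribution $p_{j,J}$ as a function of $(\pi_i)_{i\in J}$ alone. The remaining pairs are independent of this selection.

Apply (7) and a union bound over the at most $N^22^N$ triples $(j,J,i)$. For sufficiently small $\eta$, there is an outcome in which
$$g_{p_{j,J}}(\pi_i)<1/(2j)\qquad\text{whenever }j\le N,\ J\text{ is }j\text{-active and }i\notin J.\tag{9}$$
Fix this outcome.

Nonempty subsets of $j$-active sets are $j$-active. If (8) fails, there is therefore a $j$-active set of size $2^r$, where $r=r_j$. Index its elements by $s\in\{-1,1\}^r$, and let $u_s\in\mathcal M$ be the corresponding functions. For $l\le r$, let $p_l$ be the distribution selected for the subset $\{s:s_l=-1\}$. By activity and (9),
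$$s_l\Big(\mathbb E_{p_l}u_s-\ell_*(p_l)+\frac3{4j}\Big)\ge\frac1{4j}\qquad\text{for all }s\text{ and }l.$$
Average over $l$ and over uniform $s$, and draw labels $y_l\sim p_l$ independently. The terms that do not involve $u_s$ have mean zero, so
$$\frac1{4j}\le\mathbb E_{y}\,\mathbb E_s\,\frac1r\sum_{l=1}^rs_l\,u_s(y_l)\le R_r(\mathcal M).$$
This contradicts the choice of $r_j$ and proves (8).

**The hypothesis space.** Take disjoint sets $X_d\subset X$ with $|X_d|=d$, for $d\ge1$. For each $d$, apply (8) with $N=2^d$. Call the label $y_d$, and index the pairs as $(b_{d,T},c_{d,T})$ with $T\subseteq X_d$. Let $h_{d,T}$ equal $c_{d,T}$ on $T$ and $b_{d,T}$ on $X\setminus T$. Let $\mathcal H$ consist of these functions and all the constants.

Let $\mu$ be uniform on $X_d\times\{y_d\}$, and let $T$ be the set of inputs in $X_d$ missed by $S$. Then
$$I[h_{d,T}]-I_S[h_{d,T}]\ge\gamma(1-n/d).$$
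As $d$ is arbitrary, $\ell\circ\mathcal H$ is not uGC.

**The algorithm.** Let $\hat p$ be the empirical distribution of $n$ labels drawn from $p$, and put
$$\omega_n=\sup_p\mathbb E\sup_{u\in\mathcal M}|\mathbb E_pu-\mathbb E_{\hat p}u|\to0 .$$
Choose nondecreasing positive integers $j_n\to\infty$ so slowly that $j_n\omega_n\to0$ and $k_{j_n}/n\to0$. Set
$$\lambda_n=1+\sum_{m=1}^n\frac3{j_m}.$$
Then $\lambda_n\ge1+3n/j_n$, while $\lambda_n/n\to0$ and $\lambda_n-\lambda_{n-1}\to0$.

Let $\chi$ be the indicator of the nonconstant functions. Choose $f_S$, depending only on the multiset $S$, to minimize $nI_S[f]+\lambda_n\chi(f)$ to within $1/n$. This is an asymptotic ERM with tolerance $(\lambda_n+1)/n$, and $\kappa_n\to0$. By Box 3, it suffices to prove that it generalizes.

**Generalization.** Let $p$ be the label marginal of $\mu$. If $f_S=h_{d,T}$ is nonconstant, comparison with the constants gives
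$$\mathbb E_{\hat p}\,u_{b_{d,T},c_{d,T}}\le I_S[f_S]\le\ell_*(\hat p)-3/j_n .$$
By Markov's inequality, all deviations over $\mathcal M$ are at most $1/j_n$ outside an event of probability at most $j_n\omega_n$. Off that event, $(d,T)$ belongs to the nonrandom set
$$\mathcal T=\{(d,T):g_p(b_{d,T},c_{d,T})\ge1/j_n\}.$$
By (8), $\mathcal T$ has at most $k_{j_n}$ elements for each $d$.

Write $V(h_{d,T},z)=\ell(b_{d,T},y)+\varphi_{d,T}(z)$, where $|\varphi_{d,T}(z)|\le\mathbf 1_{X_d}(x)$. Bounding a supremum of squares by their sum gives
$$\mathbb E\sup_{(d,T)\in\mathcal T}\Big|\mathbb E_\mu\varphi_{d,T}-\frac1n\sum_i\varphi_{d,T}(z_i)\Big|^2\le\sum_d\frac{k_{j_n}\,\mu(X_d\times Y)}n\le\frac{k_{j_n}}n .$$
The losses of the constants belong to $\mathcal M$. Therefore, uniformly in $\mu$,
$$\mathbb E|I[f_S]-I_S[f_S]|\le j_n\omega_n+\omega_n+\sqrt{k_{j_n}/n}\to0 .\qquad\square$$

**The assumption on constants is needed.** Let $A=\mathbb N\times\{0,1\}$, with three kinds of label. The loss of $(m,s)$ is $\mathbf 1[m\notin T]$ at a label $T\subseteq\mathbb N$. It is $s$ at a label $*$, and it is $\mathbf 1[(m,s)\ne(m',1)]$ at a label $m'\in\mathbb N$.

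The pairs $((m,0),(m,1))$ satisfy (2) at $*$. Taking $a=b=(m,0)$ and $c=(m,1)$ in (1) forces $q$ to give the label $m$ mass at least $\delta$. Hence one product contains at most $1/\delta$ of these pairs, and the loss is not decisive.

Now let $\mathcal H$ admit a consistent algorithm. The sets $T\times\{0,1\}$ and $T^c\times\{0,1\}$, when nonempty, are $1/2$-incompatible. Any $2^r$ distinct first coordinates realize all choices for $r$ such pairs of sets. The no-free-lunch step of Box 4 therefore bounds the number of values of $\mathcal H$ at each input by some $N_0\ge2$, uniformly over inputs.

Any two distinct predictions are $1/2$-incompatible: use complementary set labels if their first coordinates differ, and the labels $*$ and $m$ otherwise. Lists of values at one input thus satisfy the defining property of decisiveness with $\delta=N_0^{-2}$. Box 4 uses no other lists, so $\ell\circ\mathcal H$ is uGC.

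---

### Box 6. Predictions in a compact set

We prove Theorem D. The sets $\{b\}$ and $\{c\}$ are incompatible for some $\delta>0$ if and only if $g_p(b,c)>0$ for some $p$. In one direction, mix the two distributions in (1). In the other, split $p$ as in Box 5.

**Sufficiency.** Assume (b). By equicontinuity, the pairs satisfying (2) lie in a compact set $P_\epsilon=\{(b,c):|b-c|\ge\epsilon\}$, where $\epsilon>0$ depends only on $\gamma$. Each pair in $P_\epsilon$ has a product neighbourhood that is incompatible with a positive margin. A finite subcover and the pigeonhole principle show that $\ell$ is decisive.

By Theorem C(i), it remains to show that $\mathcal H$ is uGC if and only if $\ell\circ\mathcal H$ is. The forward implication follows from equicontinuity and the entropy criterion.

For the converse, incompatibility implies that distinct predictions have different losses at some label. By compactness, for each $\epsilon>0$ there are a finite set $Y_0$ and $\eta>0$ such that every pair in $P_\epsilon$ differs in loss by at least $\eta$ somewhere on $Y_0$. An $\epsilon$-packing of $\mathcal H$ on $n$ inputs thus gives an $\eta$-packing of $\ell\circ\mathcal H$ on $n|Y_0|$ examples. The entropy criterion applies again.

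**Necessity of equicontinuity.** If it fails, there are $\epsilon>0$ and $a_d,a_d',y_d$ with $|a_d-a_d'|\to0$ and $\ell(a_d',y_d)\ge\ell(a_d,y_d)+\epsilon$. With $X_d$ as in Box 5, let $\mathcal H$ consist of all functions that take values in $\{a_d,a_d'\}$ on each $X_d$ and equal $a_1$ elsewhere. This class is totally bounded in the supremum norm, so it is uGC.

At each input, choose the value with the smaller total training loss, breaking ties in favour of $a_d'$. This is an exact ERM. Under the uniform distribution on $X_d\times\{y_d\}$, its excess error is at least $\epsilon(1-n/d)$. It is not consistent, so (a) fails.

**Necessity of incompatibility.** Assume equicontinuity, and suppose that $b\ne c$ and $g_p(b,c)\le0$ for all $p$. Let $\mathcal H$ consist of the constants and all of $\{b,c\}^X$. It is not uGC. For $f\in\{b,c\}^X$,
$$I_S[f]\ge\mathbb E_{\hat p}u_{b,c}\ge\ell_*(\hat p).$$
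Choosing a best constant, which exists by compactness, is therefore an exact ERM. The losses of the constants are totally bounded in the supremum norm, so this ERM generalizes. By Box 3 it is stable and consistent, and (a) fails.

**Convex losses.** If $\ell(a,\cdot)\le\ell(b,\cdot)$, then $g_p(a,b)\le0$ for all $p$. Conversely, suppose $b\ne c$ and $\sup_pg_p(b,c)\le0$. The function $\ell(a,p)-\mathbb E_pu_{b,c}$ is affine in $p$, and convex and continuous in $a$ on a compact convex set. The minimax theorem gives an $a$ with $\ell(a,\cdot)\le u_{b,c}$. This $a$ differs from at least one of $b$ and $c$. □

---

### Box 7. Rates for every bounded loss

We prove Theorem E.

**Upper bound.** By (5), $\beta_n^*\le U_{n-1}$. Also $U_{n-1}\le U_n+1/n$, because $|I_S-I_{S^i}|\le1/n$.

**Lower bound.** Fix $\mu$. There are finitely many possible samples, so a finite subset of $\mathcal H$ approximates $\mathbb E\sup_{\mathcal H}(I-I_S)$ as closely as we wish. Partition this subset into at most $n$ nonempty classes $\mathcal G_j$, with $I\in[(j-1)/n,\,j/n]$ on $\mathcal G_j$. Put $W_j=\max_{\mathcal G_j}(I-I_S)$.

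Changing one example changes $W_j$ by at most $1/n$. The bounded-differences inequality gives $\mathbb Ee^{\theta(W_j-\mathbb EW_j)}\le e^{\theta^2/(8n)}$, and hence
$$\mathbb E\max_jW_j\le\max_j\mathbb EW_j+\sqrt{(\ln n)/(2n)} .$$
By (6), every exact ERM on $\mathcal G_j$ has
$$\beta_n\ge(j-1)/n-\mathbb E\min_{\mathcal G_j}I_S\ge\mathbb EW_j-1/n .$$
This proves the lower bound.

**The uGC property.** If the loss class is uGC, then $U_n\to0$. Conversely, suppose $d$ points are $\gamma$-shattered. Take $\mu$ uniform on them, and choose a hypothesis whose loss is low on the sampled points and high on the others. This gives $U_n\ge\gamma-n/d$. So $U_n\to0$ forces every $\mathrm{fat}_\gamma$ to be finite.

**Sharpness.** Let $A=[0,1]$ and $\ell(a,y)=a$. Put
$$d=\lfloor(\log_2n)/6\rfloor,\qquad w=n^{-1/3},\qquad r=8(d+1).$$
Partition $X$ into $d$ nonempty parts. Our hypotheses are constant on each part, so $I$ depends on $\mu$ only through a probability vector of length $d$. For each $\sigma\in\{0,1\}^d$, draw the $i$th value of $f_\sigma$ uniformly from $[0,1/3]$ if $\sigma_i=0$, and from $[2/3,1]$ otherwise. All draws are independent. Let $\mathcal H=\{f_\sigma\}_\sigma$.

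Fix a probability vector. One of its weights is at least $1/d$, so $I[f_\sigma]$ has density at most $3d$. For large $n$, a fixed interval of length $4w$ therefore contains at least $r$ of these errors with probability at most
$$(2^d\cdot12dw)^r\le n^{-r/7}.$$
Take a union bound over the probability vectors with entries in $n^{-1}\mathbb Z$, and over the intervals $[(j-1)w,(j+3)w]$ with integer $0\le j\le1/w$. The total is at most $(n+1)^{d+1}n^{-r/7}<1$. Every probability vector is within $d/n\le w$ of a grid vector in the $\ell_1$ norm. We can thus fix $\mathcal H$ so that, for every $\mu$, each interval of length $w$ contains the expected errors of fewer than $r$ hypotheses.

On a sample of size $n-1$, Hoeffding's inequality shows that all deviations $|I-I_S|$ are at most $w/2$, except with probability at most $2^{d+1}e^{-(n-1)w^2/2}=o(1/n)$. Off that event, ERM on any $\mathcal G$ selects from the nonrandom set $\{f\in\mathcal G:I[f]\le\min_{\mathcal G}I+w\}$, which has fewer than $r$ members. By (5),
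$$\beta_n^*\le\sqrt{\frac{\ln(2r)}{2(n-1)}}+o(1/n)\le K_2\sqrt{\frac{\ln\ln n}n}.$$

Finally, give the $d$ parts equal probability. Let $\xi_i$ be $1/d$ minus the empirical frequency of part $i$, and put $\sigma_i=\mathbf 1[\xi_i>0]$. Since $\sum_i\xi_i=0$,
$$I[f_\sigma]-I_S[f_\sigma]=\sum_i\xi_i\,\big(f_\sigma(i)-\tfrac12\big)\ge\frac16\sum_i|\xi_i| .$$
The second and fourth moments of the binomial distribution show that $\mathbb E|\xi_i|$ is at least a constant times $(nd)^{-1/2}$. Hence $U_n\ge K_1\sqrt{(\ln n)/n}$. □

---

1. Poggio, T., Rifkin, R., Mukherjee, S. & Niyogi, P. General conditions for predictivity in learning theory. *Nature* **428,** 419–422 (2004).
2. Mukherjee, S., Niyogi, P., Poggio, T. & Rifkin, R. Learning theory: stability is sufficient for generalization and necessary and sufficient for consistency of empirical risk minimization. *Adv. Comput. Math.* **25,** 161–193 (2006).
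3. Villa, S., Rosasco, L. & Poggio, T. On learnability, complexity and stability. Preprint arXiv:1303.5976 (2013).
4. Vapnik, V. & Chervonenkis, A. Y. The necessary and sufficient conditions for consistency in the empirical risk minimization method. *Pattern Recognit. Image Anal.* **1,** 283–305 (1991).
5. Dudley, R., Giné, E. & Zinn, J. Uniform and universal Glivenko–Cantelli classes. *J. Theor. Prob.* **4,** 485–510 (1991).
6. Alon, N., Ben-David, S., Cesa-Bianchi, N. & Haussler, D. Scale-sensitive dimensions, uniform convergence, and learnability. *J. Assoc. Comp. Mach.* **44,** 615–631 (1997).
7. Bartlett, P., Long, P. & Williamson, R. Fat-shattering and the learnability of real-valued functions. *J. Comput. Syst. Sci.* **52,** 434–452 (1996).
8. Ben-David, S., Cesa-Bianchi, N., Haussler, D. & Long, P. Characterizations of learnability for classes of {0,…,n}-valued functions. *J. Comput. Syst. Sci.* **50,** 74–86 (1995).
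9. Hopkins, M., Kane, D., Lovett, S. & Mahajan, G. Realizable learning is all you need. In *Proc. Conference on Learning Theory* (2022).
10. Raman, V., Subedi, U. & Tewari, A. A characterization of multioutput learnability. *J. Machine Learn. Res.* **25** (2024).
11. Trauger, J., Trauger, T. & Tewari, A. Characterizing the multiclass learnability of forgiving 0-1 loss functions. Preprint arXiv:2510.08382 (2025).
12. Bressan, M. *et al.* A fine-grained characterization of PAC learnability. *Proc. Machine Learn. Res.* **291,** 641–676 (2025).
13. Aiyer, S., Mansour, Y., Moran, S., Shao, H. & Waknine, T. Scale-sensitive shattering: learnability and evaluability at optimal scale. Preprint arXiv:2605.13684 (2026).
14. Vapnik, V. *The Nature of Statistical Learning Theory* (Springer, New York, 1995).
15. Shalev-Shwartz, S., Shamir, O., Srebro, N. & Sridharan, K. Learnability, stability and uniform convergence. *J. Machine Learn. Res.* **11,** 2635–2670 (2010).
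16. Daniely, A., Sabato, S., Ben-David, S. & Shalev-Shwartz, S. Multiclass learnability and the ERM principle. *J. Machine Learn. Res.* **16,** 2377–2404 (2015).
17. Mendelson, S. & Vershynin, R. Entropy and the combinatorial dimension. *Invent. Math.* **152,** 37–55 (2003).
18. Pajor, A. *Sous-espaces $\ell_1^n$ des espaces de Banach* (Hermann, Paris, 1985).
19. Matoušek, J. Bounded VC-dimension implies a fractional Helly theorem. *Discrete Comput. Geom.* **31,** 251–255 (2004).
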